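\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{The Energy Cost of Distributed Actions on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control communication complexity concerns agents who make private choices and must jointly steer a system to a target that depends on all of them. The minimum control energy without communication is known for linear systems and for two agents with a bilinear input-output mapping. This paper treats driftless right-invariant systems on Lie groups, such as the Bloch equation, with the full state as the target. A fixed number $r$ of agents have $n$ choices each, broadcast $b$ bits, and then apply open-loop controls. Let $N=\max\{1,2^{-b}n^{r-1}\}$. We show that Lie-algebraic conditions divide these systems into three types. In the first, almost no target can be realized without communication. In the second, the worst-case energy is of order $(1+\log N)^2$. In the third, it is polynomial in $N$ and at least of order $\max_{2\le s\le r}N^{2-1/s}n^{-(s-1)(s-2)/s}$. This bound is attained up to a constant factor under a bracket condition, which is automatic for two agents, is automatic on $SO(3)$, and is generic on compact semisimple groups. In particular, $r$ silent agents who steer a spin need energy of order $n^{\theta_r}$, where $\theta_r=2r+1-\min_{s\in\mathbb{N}}(s+(r+1)/s)$.
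\end{abstract}

\section{INTRODUCTION}

Wong \cite{Wong} and Wong and Baillieul \cite{WB09,WB} introduced {\em control communication complexity} to study agents who share a dynamical system, make private choices, and must bring the system to a state prescribed by all the choices together. The agents can pay for coordination either in communicated bits or in control energy. The central question is the rate of exchange between the two. In this paper we determine it, up to constant factors, for a broad class of nonlinear systems and any fixed number of agents.

The closest earlier result is in \cite{WB}. For two silent agents and a scalar output that is bilinear in their controls, the minimum energy is a weighted sum of the singular values of the target matrix. For the Brockett-Heisenberg (B-H) system and an $n$-by-$n$ Hadamard target it is of order $n^{3/2}$. Guo, Wong and Liu \cite{GWL} solved the problem for linear systems with many agents, where only additive targets can be realized. Neither result covers spin systems, which are a main motivation of \cite{WB}. The B-H system approximates a spin only for small inputs, and the inputs needed here grow with $n$. Spin systems, vector outputs, more than two agents, and the optimal use of a limited number of bits are all left open in \cite{WB}.

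For illustration, let Alice and Bob drive the Bloch equation
\begin{equation}
\dot X=[u(t)\Omega_y+v(t)\Omega_x]X,\qquad X(0)=I,
\label{eq:bloch}
\end{equation}
where $\Omega_x$ and $\Omega_y$ generate rotations about two axes. Alice knows $i$ and selects $u$. Bob knows $j$ and selects $v$. They want $X(1)$ to be the entry $H_{ij}$ of an agreed $n$-by-$n$ table of rotations. We shall see that energy of order $n^{3/2}$ suffices for every table and is necessary for nearly all of them. If further agents join in, each turning the spin about an axis according to a private choice, the energy is of order $n^{\theta_r}$, as in Table 1.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Number of agents, $r$ & 2 & 3 & 4 & 5 & 6 & 7 & 11 & 12\\
\hline
Energy exponent, $\theta_r$ & $3/2$ & $3$ & $9/2$ & $6$ & $23/3$ & $28/3$ & $16$ & $71/4$\\
\hline
Bracket length, $s_r$ & 2 & 2 & 2 & 2 & 3 & 3 & 3 & 4\\
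\hline
\multicolumn{9}{c}{Table 1}
\end{tabular}
\end{center}

The pattern $3(r-1)/2$, which comes from the area rule behind the B-H system, fails from six agents on. In general the cost is governed by Lie brackets that involve about $\sqrt r$ different agents.

The problem makes contact with ensemble control \cite{LK,LZ}, in which many copies of a system share their inputs and the emphasis is on controllability. Here the copies form an array, each input drives one slice of it, and the issue is how the cost grows with the array. Row and column addressing of qubit arrays is studied in \cite{TPC}, in a different model where a pulse acts only at the crossing points.

Several known ideas enter the proofs. The protocols combine group commutators, familiar from nonholonomic control and from Barrington's theorem \cite{Bar}, with Kashin's representations \cite{Kas,LV} and with exponential distortion by conjugation \cite{Gro}. The lower bounds count targets. Their main ingredient is a new covering theorem for the reachable targets. Its proof uses Maurey's empirical method \cite{Pis}, randomized debiasing as in \cite{RG}, and a noncommutative form of the error feedback used in sigma-delta quantization \cite{DD}.

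The paper is organized as follows. Section II describes the model, and Section III the algebraic conditions. The main theorem is stated in Section IV. Section V constructs the protocols. Section VI proves the covering theorem, from which Section VII derives the lower bounds. Section VIII concludes.

\section{THE BASIC MODEL}

Let $G$ be a connected Lie group, written in matrix notation, whose Lie algebra $\fg\ne0$ carries a Euclidean norm. There are $r\ge2$ agents, and agent $a$ controls a subspace $V_a\subset\fg$. The system is
\begin{equation}
\dot X=[u_1(t)+\dots+u_r(t)]X,\qquad X(0)=I,\qquad u_a\in L^2([0,1],V_a).
\label{eq:sys}
\end{equation}
We assume that the $V_a$ together generate $\fg$, so that a single central controller could reach every state.

Agent $a$ holds a private choice $i_a\in\{1,\dots,n\}$, and we write $i=(i_1,\dots,i_r)$. Fix a compact set $\cK\subset G$ with nonempty interior. If $G$ is compact one may take $\cK=G$. A {\em target} is an array $\bH=(H_i)$ of $n^r$ elements of $\cK$. Sets of targets are measured by drawing the entries independently from normalized Haar measure on $\cK$.

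\begin{definition}
A $b$-bit protocol has two phases. In the first, the agents run a deterministic interactive protocol in which at most $b$ bits are broadcast. In the second, agent $a$ applies a control determined by $i_a$ and the transcript. The protocol realizes $\bH$ if its terminal state $X_i$ equals $H_i$ for all $i$. Its cost is the average over $i$ of $\sum_a\int_0^1|u_a|^2dt$.
\end{definition}

For $r=2$ these are the two-phase protocols of \cite{WB}, with each bit counted once, and $b=0$ gives the {\em single round} protocols. The agents do not measure the state. The transcripts partition the choice tuples into at most $2^b$ {\em boxes}, that is, product sets \cite{KN}. On each box the agents run a single round protocol.

Let $\hat C_b(\bH)$ be the infimum of the costs of the $b$-bit protocols that realize $\bH$. We study
\[
E_b(n)=\sup_{\bH}\hat C_b(\bH).
\]
Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, including $r$, and on $\cK$, but never on $n$, $b$ or the target. We write $f\asymp g$ if $cg\le f\le Cg$.

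\section{SYSTEMS THAT REALIZE ARBITRARY TARGETS}

A {\em word} is a sequence $\omega=(A_1,\dots,A_k)$ of unit vectors, each assigned to an agent $a_q$ with $A_q\in V_{a_q}$. Its {\em bracket} is $Z_\omega=[A_k,[\dots,[A_2,A_1]\dots]]$. The brackets of words span $\fg$. Two conditions will be used.

\begin{definition}
The system satisfies {\rm(U)} if $\fg=[\fg,\fg]$ and no $V_a$ lies in a proper ideal. For $1\le s\le r$, it satisfies {\rm(B$_s$)} if the agents can be numbered so that the brackets $[A_s,[\dots,[A_2,A_1]\dots]]$ with $A_a\in V_a$ generate $\fg$ as an ideal.
\end{definition}

Note that (U) implies (B$_1$). Let $s_r$ be the least positive integer $s$ with $s(s+1)>r$. Then $2\le s_r\le r$. The following is proved in Appendix A.

\begin{proposition}
\label{prop:B}
Condition {\rm(U)} implies {\rm(B$_{s_r}$)} in each of these cases: $r=2$; $\fg$ is simple and $r\le5$; $\fg=\mathfrak{so}(3)$. If $\fg$ is compact semisimple, then for an open dense set of $(A_1,\dots,A_r)$ the lines $V_a=\mathbb{R}A_a$ generate $\fg$ and satisfy both conditions.
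\end{proposition}

Condition (U) is necessary for the realization of arbitrary targets without communication.

\begin{proposition}
\label{prop:null}
If {\rm(U)} fails and $2^b<n$, the targets realizable with $b$ bits have measure zero.
\end{proposition}

\begin{proof}
Some proper ideal $\fm$ contains $[\fg,\fg]$ or one of the $V_a$. In either case it contains $Z_\omega$ whenever $\omega$ involves every agent. One box of the protocol has more than $n^{r-1}$ elements, so it contains a $2\times\dots\times2$ cube $Q$. The states $(X_i)_{i\in Q}$ obey a right-invariant system on $G^Q$. Its Lie algebra is spanned by arrays $(f(i)Z_\omega)_{i\in Q}$, where $f$ depends only on the choices of the agents in $\omega$. The alternating sum of such an array over $Q$ is zero unless $\omega$ involves every agent, so it always lies in $\fm$. Hence the states stay in a fixed subgroup of $G^Q$ of lower dimension. There are finitely many cubes, and the result follows.
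\end{proof}

\begin{lemma}
\label{lem:words}
Under {\rm(U)} and {\rm(B$_s$)}, $\fg$ has a basis of brackets of words that begin with agents $1,\dots,s$, in this order, and involve every agent.
\end{lemma}

\begin{proof}
Let $\fw_S$ be the span of the brackets of words that begin in this way and involve every agent in the set $S$. It is invariant under each ${\rm ad}\,V_a$, so it is an ideal. By (B$_s$), $\fw_\emptyset=\fg$. Suppose $\fw_S=\fg$. Then $\{A:[A,\fg]\subset\fw_{S\cup\{a\}}\}$ is an ideal containing $V_a$. By (U), $\fw_{S\cup\{a\}}\supset[\fg,\fg]=\fg$. Induction on $|S|$ completes the proof.
\end{proof}

\section{COST OF DISTRIBUTED ACTION}

For integers $n\ge2$ and $b\ge0$, define
\begin{equation}
N=\max\{1,2^{-b}n^{r-1}\},\qquad
\Phi=\max_{2\le s\le r}N^{2-1/s}\,n^{-(s-1)(s-2)/s}.
\end{equation}
The main result is the following.

\begin{theorem}
\label{thm:main}
Consider the system (\ref{eq:sys}).
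\begin{enumerate}
\item If {\rm(U)} fails and $2^b<n$, almost no target is realizable.
\item If {\rm(U)} holds and $\fg$ has no compact simple quotient, then $E_b(n)\asymp(1+\log N)^2$.
\item If {\rm(U)} holds and $\fg$ has a compact simple quotient, then $c\Phi\le E_b(n)\le CN^C$. If {\rm(B$_{s_r}$)} also holds, then
\[
E_b(n)\asymp\Phi .
\]
\end{enumerate}
The upper bounds hold for $|u_a(t)|^2$ at every time and for all choices. The lower bounds hold for all targets outside a set of measure at most $e^{-n^r}$. They remain valid if one only requires $X_i\in H_i\,\mathcal U$ for three quarters of the tuples $i$, where $\mathcal U$ is a small neighborhood of the identity that does not depend on $n$ or $b$.
\end{theorem}

Before turning to the proof we record some consequences. If $r\le5$, then $N\le n^4$ and $\Phi=N^{3/2}$. By Proposition \ref{prop:B} the classification is therefore complete for two agents.

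\begin{corollary}
For every system (\ref{eq:sys}) with $r=2$, $E_0(n)$ is infinite, or of order $n^{3/2}$, or of order $\log^2n$. In the second case, which includes the Bloch equation (\ref{eq:bloch}), $E_b(n)\asymp\max\{1,n/2^b\}^{3/2}$.
\end{corollary}

\begin{corollary}
\label{cor:spin}
For every system (\ref{eq:sys}) on $SO(3)$ or $SU(2)$ in which all $V_a$ are nonzero,
\[
E_0(n)\asymp n^{\theta_r},\qquad \theta_r=2r+1-\min_{s\in\mathbb{N}}\Big(s+\frac{r+1}{s}\Big).
\]
The minimum is attained at $s=s_r$.
\end{corollary}

Because the upper bounds are pointwise, rescaling time turns Corollary \ref{cor:spin} into a minimum time result. Suppose the spin at site $(i,j)$ of an $n$-by-$n$ array obeys (\ref{eq:bloch}), with a row field $|u_i|\le1$ and a column field $|v_j|\le1$. The worst-case time needed to give every spin its own prescribed rotation is then of order $n^{3/4}$. Treating the columns one after another would take time of order $n$.

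\begin{example}\rm
Individual targets can behave very differently on the Bloch and B-H systems. Let $i,j\in\{0,1\}^k$, $n=2^k$, and $H_{ij}=\exp(\pi(i\cdot j)\Omega_x)$. The $(3,3)$ entries of these rotations form a Hadamard matrix, which costs $\frac\pi2\sqrt n(n+2)$ on the B-H system \cite{WB}. On the Bloch system $\bH$ is a product of $k$ copies of one $2$-by-$2$ target, each realizable in bounded time with bounded controls. It therefore costs $O(\log^2n)$. Thus a singular value formula like that of \cite{WB} cannot supply the lower bound.
\end{example}

Both halves of the proof use the quantities
\[
L_s=N^{1-1/(2s)}n^{-(s-1)(s-2)/(2s)},\qquad
\eta_p=\prod_{q=2}^pn^{-(q-1/2)}=n^{-(p^2-1)/2}.
\]
Put $\Lambda=\sqrt\Phi=\max_{2\le s\le r}L_s$, so that $N^{3/4}\le\Lambda\le N$. For $s\ge2$, comparison of exponents gives
\begin{equation}
\eta_{s-1}\,L_s^s\,(n^{s-2}/N)^{s-1/2}=1,\qquad L_s^s=L_{s-1}^{s-1}\,N/n^{s-2}.
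\label{eq:ident}
\end{equation}

\section{CONSTRUCTION OF LOW ENERGY PROTOCOLS}

A {\em schedule} is a single round protocol on an interval of arbitrary duration, with $|u_a|\le1$. Concatenating schedules multiplies their terminal states. Reversing time and sign inverts them. A schedule of duration $\tau$, compressed to $[0,1]$, has $|u_a|\le\tau$. It is therefore enough to bound durations.

We need a form of Kashin's theorem. A proof is included in Appendix B.

\begin{lemma}
\label{lem:kashin}
For every $m\ge1$ there are signs $\sigma_{jt}=\pm1$ and continuous functions $\phi_t:[-1,1]^m\to[-1,1]$, where $j\le m$ and $t\le64m$, such that $\sum_t\sigma_{jt}\phi_t(h)=\sqrt m\,h_j$ for all $h$ and $j$.
\end{lemma}

In the next two statements the agents may have any numbers of choices, and the constants do not depend on those numbers. For a word $\omega$ of length $k$, let $\mu_q$ be the number of choices of agent $a_q$ if that agent first occurs at position $q$, and let $\mu_q=1$ otherwise. Put
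\[
\eta_\omega=\prod_{q=2}^k\mu_q^{-(q-1/2)}.
\]

\begin{lemma}
\label{lem:gadget}
Fix $\omega$, and let $0<\ell\le c$. For every function $h$ from the choices of the agents in $\omega$ to $[-1,1]$, there is a schedule of duration at most $C\ell$ whose terminal states depend continuously on $h$ and satisfy
\[
\log X_i=\ell^k\eta_\omega\big(h(i)Z_\omega+O(\ell)\big).
\]
\end{lemma}

\begin{proof}
For $k=1$, agent $a_1$ produces $\exp(\ell h(i)A_1)$. Assume the lemma for $\omega$, and append a letter $A$. Let $m=\mu_{k+1}$ and $\epsilon=\ell/m$. Write the new function as $h(i,j)$, where $j\le m$ is the choice of the new agent, and $j=1$ if the agent has occurred before.

Let $X_{t,i}$ be the terminal state of the schedule for $\omega$ with parameter $\epsilon$ and function $h_t(i)=\phi_t(h(i,\cdot))$. The agents perform, for $t=1,\dots,64m$, the commutators
\[
e^{\sigma_{jt}\epsilon A}\,X_{t,i}\,e^{-\sigma_{jt}\epsilon A}\,X_{t,i}^{-1}.
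\]
This takes time at most $Cm\epsilon=C\ell$. For small $P,Y\in\fg$,
\[
\log(e^Pe^Ye^{-P}e^{-Y})=[P,Y]+O\big(|P||Y|(|P|+|Y|)\big).
\]
With $y=\epsilon^{k+1}\eta_\omega$, the logarithm of the $t$-th commutator is thus $y(\sigma_{jt}h_t(i)[A,Z_\omega]+O(\epsilon))$. By Lemma \ref{lem:kashin}, the logarithm of the product is
\[
y\big(\sqrt m\,h(i,j)[A,Z_\omega]+O(m\epsilon)\big)+O(m^2y^2).
\]
Since $m\epsilon=\ell$, $m^2y\le\ell^2$, and $y\sqrt m=\ell^{k+1}\eta_\omega m^{-(k+1/2)}$, the induction is complete.
\end{proof}

\begin{proposition}
\label{prop:exact}
Fix words $\omega_1,\dots,\omega_d$ that involve every agent and whose brackets form a basis of $\fg$. Let $\eta=\min_k\eta_{\omega_k}$. Every array $(\exp Y_i)$ with $\max_i|Y_i|\le c\eta$ is realized exactly by a schedule of duration at most $C$.
\end{proposition}

\begin{proof}
For small $\kappa>0$, define $\ell_k$ by $\ell_k^{|\omega_k|}\eta_{\omega_k}=\kappa\eta$, so that $\ell_k\le\kappa^{1/|\omega_k|}$. Concatenate the $d$ schedules of Lemma \ref{lem:gadget} for functions $h=(h_1,\dots,h_d)$. The result satisfies
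\[
\log X_i=\kappa\eta\sum_k\big(h_k(i)+e_k(i)\big)Z_{\omega_k},
\]
where $e=e(h)$ is continuous in $h$. If $\kappa$ is a small enough constant, then $\|e\|_\infty\le1/2$. For $\|y\|_\infty\le1/2$, the map $h\mapsto y-e(h)$ takes the cube $\|h\|_\infty\le1$ into itself. By Brouwer's theorem it has a fixed point, at which $h+e(h)=y$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By adding dummy choices we may assume that $n$ is a power of two. This changes the bounds by constant factors only.

Fix a basis of $\fg$ and any $c>0$. Since $G$ is connected and $\cK$ is compact, there is a finite sequence $Z_1,Z_2,\dots$ of basis vectors such that every element of $\cK$ equals $\prod_k\exp(ch_kZ_k)$ with $|h_k|\le1$. It thus suffices to realize the targets
\begin{equation}
\exp(c\,h(i)Z),\qquad |h|\le1,
\label{eq:line}
\end{equation}
for each basis vector $Z$, after a common first phase. Write the binary digits of $i_2,\dots,i_r$ in one string, in this order. In the first phase all but the first $\log_2N$ digits are broadcast. This takes at most $b$ bits. From now on the transcript is fixed.

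{\em The bound $C\Phi$.} Assume (U) and (B$_{s_r}$). Let $M$ be the least power of two with $M\ge\Lambda$. Then $M\le N$. Call the first $\log_2(N/M)$ digits {\em inner} and the next $\log_2M$ digits {\em outer}. Agent $a\ge2$ has an inner choice $i'_a$ with $m_a$ values and an outer choice $i''_a$ with $M_a$ values, where $\prod_aM_a=M$.

Since $r-1\le(s_r-1)(s_r+2)$, we have $N/M\le N/L_{s_r}\le n^{s_r-1}$. Hence for some $2\le s\le s_r$,
\[
m_2=\dots=m_{s-1}=n,\qquad m_s=\frac{N}{Mn^{s-2}},\qquad m_a=1\quad(a>s).
\]
Consider the smaller problem in which agent 1 holds $i_1$, and each agent $a\ge2$ holds $i'_a$ together with a sign $\varsigma_a$. Apply Proposition \ref{prop:exact} to it, using the words that Lemma \ref{lem:words} gives for $s_r$. By (\ref{eq:ident}),
\[
\eta\ge c\prod_{a=2}^sm_a^{-(a-1/2)}=cM^{s-1/2}L_s^{-s}\ge cM^{-1/2}.
\]
So for any $|f|\le1$, the target
\begin{equation}
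\exp\big(cM^{-1/2}f(i_1,i')\,\varsigma_2\cdots\varsigma_r\,Z\big)
\label{eq:piece}
\end{equation}
is realized exactly in bounded time. Applying Lemma \ref{lem:kashin} to each outer choice in turn gives
\[
\sqrt M\,h(i)=\sum_tf_t(i_1,i')\prod_{a=2}^r\sigma^{(a)}_{i''_a,t_a},\qquad |f_t|\le1,
\]
where $t=(t_2,\dots,t_r)$ takes $64^{r-1}M$ values. For each $t$, the agents realize (\ref{eq:piece}) with $f=f_t$ and $\varsigma_a=\sigma^{(a)}_{i''_a,t_a}$. These factors commute, and their product is (\ref{eq:line}). The duration is at most $CM\le C\Lambda$.

{\em The bound $CN^C$.} Assume only (U), and use Lemma \ref{lem:words} with $s=1$. After the broadcast, agents $2,\dots,r$ have $N$ joint choices, so $\eta\ge N^{-C}$. By Proposition \ref{prop:exact}, $\exp(\kappa h(i)Z)$ is realized in bounded time whenever $0<\kappa\le cN^{-C}$. Repeating this $CN^C$ times realizes (\ref{eq:line}).

{\em The bound $C(1+\log N)^2$.} Assume also that $\fg$ has no compact simple quotient. Call $Z$ {\em expanding} if ${\rm Ad}_gZ=\beta Z$ for some $g\in G$ and $\beta>1$. The span of the expanding vectors is Ad-invariant, so it is an ideal.

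Suppose this ideal lies in a maximal proper ideal $\fm$. Since $\fg=[\fg,\fg]$, the quotient $\fg/\fm$ is simple, and by assumption it is noncompact. By Levi's theorem it lifts to a subalgebra that meets $\fm$ only in $0$. The restricted root decomposition of this subalgebra \cite{Kna} provides $Y$ and $Z\ne0$ in it with $[Y,Z]=Z$. This $Z$ is expanding and lies outside $\fm$, a contradiction.

We may therefore use a basis of expanding vectors. For such a vector,
\[
\exp(c\,h(i)Z)=g^k\exp\big(\beta^{-k}c\,h(i)Z\big)g^{-k}.
\]
For a suitable $k\le C(1+\log N)$, the middle factor is realized in bounded time, as shown above. The fixed element $g$ is a finite product of exponentials of vectors in the $V_a$ \cite{JS}, so $g^{\pm k}$ takes time at most $Ck$.
\end{proof}

\section{SINGLE ROUND PROTOCOLS: A COVERING THEOREM}

In this section $\rho:G\to O(D)$ is a fixed orthogonal representation, and we write $X$ for $\rho(X)$. Scale the norm on $\fg$ so that $d\rho(u)$ has operator norm at most $|u|$. This changes costs by a constant factor. The choices range over a box with sides at most $n$, and $\langle\cdot\rangle$ is the average over the box. For matrices, $|\cdot|$ is the Frobenius norm.

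\begin{theorem}
\label{thm:cover}
Let $p$ and $K$ be integers with $1\le p<r$, and let $1\le L\le K$. The terminal arrays of all single round protocols of cost at most $L^2$ can be covered, in the norm $\langle|X|^2\rangle^{1/2}$, by $\exp(Cn^pK)$ balls of radius $C\eta_pL^{p+1}K^{-p-1/2}$.
\end{theorem}

The idea is to cut time into $K$ pieces and to record on each piece the interactions among at most $p$ agents. The remaining error involves $p+1$ agents, so it is of order $\eta_p(L/K)^{p+1}$. After randomization, $K$ such errors add up like a random walk.

We use two standard counts. A ball of radius $R$ in a $d$-dimensional normed space splits into $(C+CR/\delta)^d$ cells of diameter $\delta$. The number of vectors in $\mathbb{Z}^d$ whose entries have bounded mean square is at most $e^{Cd}$.

\subsection{An algebra of interactions}

Let $\cA$ consist of the families $Y=(Y_S)$, indexed by sets $S$ of agents, in which $Y_S$ is a $D$-by-$D$ matrix depending only on the choices of the agents in $S$. Define
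\[
(YZ)_S=\sum_{R\cup R'=S}Y_RZ_{R'},\qquad Y(T)=\sum_{S\subset T}Y_S .
\]
Then $(YZ)(T)=Y(T)Z(T)$ and $Y_S=\sum_{T\subset S}(-1)^{|S\setminus T|}Y(T)$. Thus $\cA$ is an associative algebra, whose unit we denote by $I$.

A single round protocol, on any time interval, defines an element $Y\in\cA$: let $Y(T)$ be the terminal state when only the agents in $T$ act. The {\em length} of the protocol is $\int\langle\sum_a|u_a(t)|^2\rangle^{1/2}dt$. Let $\cB(L)$ be the set of elements defined by protocols of length at most $L$. A protocol on $[0,1]$ of cost $L^2$ has length at most $L$. Cutting and concatenating show that $\cB(L)$ is the set of products of $K$ elements of $\cB(L/K)$.

For weights $w_a\in(0,1]$, put $w_S=\prod_{a\in S}w_a$. At a fixed $i$, define
\[
|Y|_w^2=\sum_Sw_S^{-2}|Y_S|^2 .
\]
Since $w_{R\cup R'}\ge w_Rw_{R'}$,
\begin{equation}
|YZ|_w\le C|Y|_w|Z|_w .
\label{eq:submult}
\end{equation}
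The same holds for the seminorm $|Y|_{w,T}$, in which the sum is restricted to $S\subset T$. When all weights equal $\lambda$ we write $|Y|_\lambda$, and we put $\|Y\|_\lambda=\langle|Y|_\lambda^2\rangle^{1/2}$. These norms decrease as the weights increase.

Let $\pi_p$ delete the components with $|S|>p$. Its range has dimension at most $Cn^p$. For $\epsilon\le\lambda\le1$,
\begin{equation}
\pi_pY=0\quad\Longrightarrow\quad\|Y\|_\lambda\le(\epsilon/\lambda)^{p+1}\|Y\|_\epsilon .
\label{eq:gain}
\end{equation}

\begin{lemma}
\label{lem:apriori}
Let $Z$ be defined by a protocol of length at most $L$, and put $\ell_a(i_a)=\int|u_a|dt$. Then $\langle\ell_a^2\rangle\le L^2$ and
\begin{equation}
|Z_S|\le C\prod_{a\in S}\min\{1,\ell_a\}.
\label{eq:apriori}
\end{equation}
If $\min\{1,L\}\le\lambda\le1$, then for all $Y\in\cA$,
\begin{equation}
\|ZY\|_\lambda+\|YZ\|_\lambda\le C\|Y\|_\lambda .
\label{eq:mult}
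\end{equation}
Inequality (\ref{eq:mult}) also holds for any $Z\in\cA$ with $|Z|_\lambda\le C$ at every $i$.
\end{lemma}

\begin{proof}
The first claim is Minkowski's inequality. Next, multiply the control of agent $a$ by a parameter $x_a\in[0,1]$. By variation of constants, the mixed derivative of the terminal state in the variables $x_a$, $a\in R$, is an integral of products of orthogonal propagators with one factor $d\rho(u_a(t_a))$ for each $a\in R$. Its norm is at most $C\prod_{a\in R}\ell_a$.

Now $Z_S$ is the mixed difference of the terminal state in the variables $x_a$, $a\in S$, with the other variables set to zero. Let $R=\{a\in S:\ell_a\le1\}$. Write the differences in the variables of $R$ as an integral of the mixed derivative, and expand the remaining differences into at most $2^r$ terms. This gives (\ref{eq:apriori}).

If $R\cup R'=S$, then (\ref{eq:apriori}) gives $|Y_R||Z_{R'}|\le C|Y_R|\prod_{a\in S\setminus R}\min\{1,\ell_a\}$. The factors on the right depend on disjoint sets of choices. Hence the mean square of this term is at most $C\lambda^{2|S|}\|Y\|_\lambda^2$, which proves (\ref{eq:mult}). The last claim follows from (\ref{eq:submult}).
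\end{proof}

\subsection{Induction on the order of interaction}

Let (C$_p$) be the following statement. {\em For all $0<\lambda\le1$ and all integers $j\ge0$, the set $\cB(\lambda)$ splits into $\exp(Cn^p3^j)$ cells of $\|\cdot\|_\lambda$-diameter at most $C\eta_p2^{-j}$.}

\begin{lemma}
\label{lem:base}
Statement {\rm(C$_1$)} holds.
\end{lemma}

\begin{proof}
Let $K=2^j$. By Lemma \ref{lem:apriori}, every $Y\in\cB(\lambda/K)$ has $\|Y\|_{\lambda/K}\le C$. Hence $\|Y-\pi_1Y\|_\lambda\le CK^{-2}$ by (\ref{eq:gain}). Also $\pi_1Y$ lies in a $\|\cdot\|_\lambda$-ball of radius $C$ and dimension $Cn$. So $\cB(\lambda/K)$ splits into $(CK)^{Cn}$ cells of $\|\cdot\|_\lambda$-diameter $CK^{-2}$.

Suppose $Y_k$ and $Y'_k$ share a cell for each $k\le K$. Replacing one factor at a time and using (\ref{eq:mult}) gives $\|Y_K\cdots Y_1-Y'_K\cdots Y'_1\|_\lambda\le C/K$. The number of sequences of cells is $(CK)^{CnK}\le\exp(Cn3^j)$, and $\eta_1=1$.
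\end{proof}

\begin{proposition}
\label{prop:step}
Assume {\rm(C$_p$)}. Let $K$ be a positive integer and $0<L\le K$. Put
\[
\epsilon=L/K,\qquad\lambda=\min\{1,L\},\qquad\delta=\eta_p\sqrt K\,(\epsilon/\lambda)^{p+1}.
\]
Then $\cB(L)$ splits into $\exp(Cn^pK)$ cells of $\|\cdot\|_\lambda$-diameter at most $C\delta$.
\end{proposition}

\begin{proof}
Note that $1/K\le\epsilon/\lambda\le1$.

{\em Step 1: Rounding with error feedback.} Let $\tau=c_0\eta_p$, where $c_0$ is a small constant. Let $\Gamma$ consist of the $\gamma\in\cA$ such that $\gamma=\pi_p\gamma$, $\gamma_\emptyset=I$, and $|\gamma_S|\le\tau\epsilon^{|S|}$ at every $i$ for $S\ne\emptyset$. If $c_0$ is small, each $\gamma(S)$ has operator norm at most 2, and a Neumann series gives $|\gamma^{\pm1}|_\epsilon\le C$ at every $i$. So (\ref{eq:mult}) applies to $\gamma^{\pm1}$, for both $\|\cdot\|_\epsilon$ and $\|\cdot\|_\lambda$.

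Call $W$ {\em rounded} if $W_\emptyset=I$ and, for $1\le|S|\le p$, all entries of $W_S$ are integer multiples of $\tau\epsilon^{|S|}/D$. We claim that for any $Y\in\cB(\epsilon)$ and $\gamma'\in\Gamma$, there is a $\gamma\in\Gamma$ for which $\gamma Y\gamma'^{-1}$ is rounded.

Put $U=Y\gamma'^{-1}$ and choose the $\gamma_S$ in order of increasing $|S|$. The component $(\gamma U)_S$ equals $\gamma_SU(S)$ plus terms already determined. Rounding the sum of those terms requires a correction $\Delta$ with $|\Delta|\le\tau\epsilon^{|S|}/2$. Take $\gamma_S=\Delta\,U(S)^{-1}$. Since $U(S)^{-1}=\gamma'(S)Y(S)^{-1}$ has operator norm at most 2, the claim follows.

Now let $Y\in\cB(L)$. Cut its protocol so that $Y=Y_K\cdots Y_1$ with $Y_k\in\cB(\epsilon)$. Starting from $\gamma_0=I$, use the claim to make each $W_k=\gamma_kY_k\gamma_{k-1}^{-1}$ rounded. Then
\begin{equation}
Y=\gamma_K^{-1}Z_K,\qquad\text{where } Z_k=W_k\cdots W_1 .
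\label{eq:gauge}
\end{equation}
Each $W_k$ belongs to the set $\cW$ of rounded elements of $\Gamma\,\cB(\epsilon)\,\Gamma^{-1}$.

{\em Step 2: Approximation of one factor.} For $j\ge0$, the set $\Gamma$ splits into $\exp(Cn^p(j+1))$ cells of $\|\cdot\|_\epsilon$-diameter $\eta_p2^{-j}$. By (\ref{eq:mult}), the map $(\gamma,Y,\gamma')\mapsto\gamma Y\gamma'^{-1}$ is $C$-Lipschitz on $\Gamma\times\cB(\epsilon)\times\Gamma$ in this norm. By (C$_p$), the set $\cW$ therefore splits into $\exp(Cn^p3^j)$ cells of $\|\cdot\|_\epsilon$-diameter $C\eta_p2^{-j}$.

Suppose $W$ and $W'$ share a cell, and $1\le|S|\le p$. In units of $\tau\epsilon^{|S|}/D$, the entries of $W_S-W'_S$ are integers of bounded mean square. Thus $\pi_pW$ takes at most $\exp(Cn^p)$ values on a cell. Refine the cells so that it is constant on each. Fix a representative in every cell, and let $W^{(j)}$ be the representative of the cell of $W$. There are at most $\exp(Cn^p3^j)$ representatives, and by (\ref{eq:gain}),
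\begin{equation}
\|W-W^{(j)}\|_\lambda\le C\,2^{-j}\,\delta/\sqrt K .
\label{eq:net}
\end{equation}

{\em Step 3: Removing the bias.} Let $J_1,\dots,J_K$ be independent random integers that take the value $j\ge1$ with probability $q_j=0.7\,(0.3)^{j-1}$. Write $\bE$ for expectation over them. Define
\[
\hat W_k=W_k^{(0)}+\big(W_k^{(J_k)}-W_k^{(J_k-1)}\big)/q_{J_k}.
\]
By (\ref{eq:net}), and since $1/4<0.3<1/3$,
\begin{equation}
\bE\hat W_k=W_k,\qquad \bE\|\hat W_k-W_k\|_\lambda^2\le C\delta^2/K,\qquad \bE\,3^{J_k}=21 .
\label{eq:unbiased}
\end{equation}

{\em Step 4: Multiplying the estimates.} Let $\ell_a$ be as in Lemma \ref{lem:apriori} for the whole protocol, and define
\[
w_a(i_a)=\min\{1,\lambda\lfloor1+\ell_a/\lambda\rfloor\}.
\]
Then $w_a\ge\epsilon$, $w_a\ge\min\{1,\ell_a\}$, and $\langle w_a^2\rangle\le4\lambda^2$. There are at most $e^{Cn}$ possibilities for the functions $w_1,\dots,w_r$. Indeed, they equal 1 if $L\ge1$, and otherwise the integers $\lfloor1+\ell_a/\lambda\rfloor$ have mean square at most 4.

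Since $W_l\cdots W_k=\gamma_lY_l\cdots Y_k\gamma_{k-1}^{-1}$, inequalities (\ref{eq:submult}) and (\ref{eq:apriori}) give a constant $C_1$ such that
\begin{equation}
|W_l\cdots W_k|_w\le C_1\qquad\text{for all $k\le l$ and all $i$.}
\label{eq:frames}
\end{equation}
Put $\hat Z_k=\hat W_k\cdots\hat W_1$, with $\hat Z_0=Z_0=I$. Then
\[
\hat Z_k-Z_k=\sum_{l\le k}W_k\cdots W_{l+1}\,(\hat W_l-W_l)\,\hat Z_{l-1}.
\]
The summands are martingale differences, so they are orthogonal for any quadratic seminorm. Fix $i$ and a set $T$ of agents, and let
\[
e_k=\bE|\hat Z_k-Z_k|_{w,T}^2,\qquad v_l=\bE|\hat W_l-W_l|_{w,T}^2 .
\]
Independence, (\ref{eq:submult}) and (\ref{eq:frames}) give $e_k\le C\sum_{l\le k}v_l(1+e_{l-1})$. Hence $1+e_K\le\exp(C\sum_lv_l)$, and so $\min\{1,e_K\}\le C\sum_lv_l$.

Let $\tilde Z_T$ be the point nearest to $(\hat Z_K)_T$ in the ball of radius $C_1w_T$ about zero. By (\ref{eq:frames}) this ball contains $(Z_K)_T$. Therefore
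\[
\bE|\tilde Z_T-(Z_K)_T|^2\le Cw_T^2\min\{1,e_K\}
\le C\sum_l\sum_{S\subset T}w_{T\setminus S}^2\,\bE|(\hat W_l-W_l)_S|^2 .
\]
Average over $i$. In each term the two factors depend on disjoint sets of choices, and $\langle w_{T\setminus S}^2\rangle\le C\lambda^{2|T\setminus S|}$. Dividing by $\lambda^{2|T|}$ and summing over $T$, we obtain from (\ref{eq:unbiased})
\begin{equation}
\bE\|\tilde Z-Z_K\|_\lambda^2\le C\sum_l\bE\|\hat W_l-W_l\|_\lambda^2\le C\delta^2 .
\label{eq:variance}
\end{equation}

{\em Step 5: Counting.} By (\ref{eq:unbiased}), (\ref{eq:variance}) and Markov's inequality, some outcome satisfies both $\|\tilde Z-Z_K\|_\lambda\le C\delta$ and $\sum_k3^{J_k}\le63K$. At most $2^{63K}$ sequences $(J_k)$ satisfy the second inequality. Given such a sequence, $\tilde Z$ is determined by $w$ and by three representatives for each $k$. So, as $Y$ ranges over $\cB(L)$, at most $\exp(Cn^pK)$ elements $\tilde Z$ are needed.

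Finally, $\delta\ge\eta_pK^{-p-1/2}$. Hence $\Gamma$ splits into $(CK)^{Cn^p}\le\exp(Cn^pK)$ cells of $\|\cdot\|_\lambda$-diameter $\delta$. Suppose $Y$ and $Y'$ have the same $\tilde Z$, and that $\gamma_K$ and $\gamma'_K$ share a cell. By (\ref{eq:gauge}),
\[
Y-Y'=\gamma_K^{-1}(Z_K-Z'_K)+\gamma_K^{-1}(\gamma'_K-\gamma_K)Y',
\]
and (\ref{eq:mult}) gives $\|Y-Y'\|_\lambda\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Assume (C$_p$), and apply Proposition \ref{prop:step} with $L\le1$ and $K=2^jn$. Then $\delta=\eta_pK^{-p-1/2}\le\eta_{p+1}2^{-j}$, so (C$_{p+1}$) holds. By Lemma \ref{lem:base}, (C$_p$) holds for all $1\le p<r$. Now apply the proposition with $1\le L\le K$, so that $\lambda=1$. The terminal array is $\sum_SY_S$, and $\langle|\sum_SY_S|^2\rangle^{1/2}\le C\|Y\|_1$ for every $Y\in\cA$.
\end{proof}

\section{TWO-PHASE PROTOCOLS: LOWER BOUNDS}

We now show that protocols of low cost reach only a small part of the set of targets.

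\begin{proposition}
\label{prop:family}
Let $\rho$ be a finite dimensional representation of $G$, and let $\delta_0>0$. For a small enough $c=c(\rho,\delta_0)$, let $E=c(1+\log N)^2$, or let $E=c\Phi$ if $\rho$ is orthogonal. There is a family $\cF$ of at most $e^{n^r}$ arrays with the following property. For every $b$-bit protocol of cost at most $E$, some $F\in\cF$ satisfies $|\rho(X_i)-F_i|\le\delta_0$ for at least three quarters of the tuples $i$.
\end{proposition}

\begin{proof}
If $E$ is below a small constant, the single array $F_i=I$ suffices, by Markov's inequality. By decreasing $c$ we may therefore assume that $N$ exceeds any given constant. In particular $2^bnN=n^r$. Note that a box can be specified with $rn$ bits.

{\em The orthogonal case.} Choose $2\le s\le r$ with $L_s=\Lambda$. Then $L_s\ge L_{s-1}$, also when $s=2$. So (\ref{eq:ident}) gives $N/n^{s-2}\ge\Lambda$. For small constants $c_1$ and $c_2\le c_1/2$, put
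\[
p=s-1,\qquad K=\lfloor c_1N/n^{s-2}\rfloor,\qquad L=c_2\Lambda .
\]
For large $N$ we have $1\le L\le\frac12c_1N/n^{s-2}\le K$. Let $E\le L^2/8$. The boxes on which the average energy exceeds $L^2$ contain at most one eighth of the tuples. On each of the other boxes apply Theorem \ref{thm:cover}.

Let $\cF$ consist of the arrays obtained by choosing at most $2^b$ disjoint boxes and the center of one covering ball on each, with zeros elsewhere. Then
\[
\log|\cF|\le C2^bn^{s-1}K\le Cc_1n^r,
\]
which is at most $n^r$ if $c_1$ is small. By (\ref{eq:ident}) the radius of the balls is at most $Cc_2^sc_1^{-s+1/2}$, which is at most $\delta_0/3$ if $c_2$ is small. By Chebyshev's inequality the error then exceeds $\delta_0$ on at most one ninth of each box. Finally, $1/8+1/9<1/4$.

{\em The general case.} Put $L^2=4E$. For three quarters of the tuples, every control has $L^2$ norm at most $L$. Consider two tuples of such controls, with integrals $x_a(t)=\int_0^tu_a$ and $x'_a(t)$. Variation of constants, followed by an integration by parts, gives
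\[
|\rho(X(1))-\rho(X'(1))|\le e^{C(1+L)}\max_a\|x_a-x'_a\|_\infty .
\]
The paths $x_a$ start at zero and satisfy $|x_a(t)-x_a(t')|\le L|t-t'|^{1/2}$. Sampling at spacing $(\kappa/L)^2$ and rounding to a grid of mesh $\kappa$ splits them into $\exp(C(1+L/\kappa)^2)$ classes of diameter $C\kappa$.

Take $\kappa=\delta_0e^{-C'(1+L)}$ with $C'$ large. Replace each control of norm at most $L$ by a fixed member of its class, and every other control by zero. Let $\cF$ consist of the resulting terminal arrays. A protocol has at most $2^brn$ controls, so $\log|\cF|\le2^bn\,e^{C(1+L)}$. For small $c$ and large $N$ this is at most $2^bnN=n^r$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Part 1 is Proposition \ref{prop:null}, and the upper bounds were proved in Section V. In part 2, let $\rho$ be the adjoint representation. It is nonconstant because $\fg=[\fg,\fg]\ne0$. In part 3, let $\rho$ be the adjoint action on a compact simple quotient. It is nonconstant, and it is orthogonal for the negative of the Killing form.

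The fibers of $\rho$ have Haar measure zero. So there is a $\delta_0>0$ such that $\rho(H_i)$ lies in any given ball of radius $2\delta_0$ with probability at most $1/400$. Choose $\mathcal U$ so that $|\rho(Hg)-\rho(H)|\le\delta_0$ for all $H\in\cK$ and $g\in\mathcal U$. Take $E$ and $\cF$ from Proposition \ref{prop:family}.

Suppose a protocol of cost at most $E$ has $X_i\in H_i\,\mathcal U$ for three quarters of the tuples. Then some $F\in\cF$ has $|\rho(H_i)-F_i|\le2\delta_0$ for at least half of them. For a fixed $F$, this event has probability at most $2^{n^r}400^{-n^r/2}\le e^{-2n^r}$. A union bound over $\cF$ shows that such targets lie in a set of measure at most $e^{-n^r}$.
\end{proof}

The same count applies to the scalar output $X_{33}$ on $SO(3)$, with target values drawn uniformly from $[-1,1]$. One takes $\rho$ to be the identity and uses the $(3,3)$ entries of the arrays in $\cF$. Thus prescribing one coordinate of the spin already has the same worst-case order of cost as prescribing the whole rotation.

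\section{CONCLUSION}

For driftless systems on Lie groups, the algebra generated by the controls decides whether arbitrary distributed actions are impossible without communication, polynomially expensive, or only polylogarithmically expensive. In the polynomial case, under (B$_{s_r}$), Theorem \ref{thm:main} also gives the value of a communicated bit. While the term with index $s$ dominates and $N\ge2$, each further bit divides $\Phi$ by $2^{2-1/s}$. For up to five agents this factor is $2\sqrt2$.

Some questions remain open. For three or more agents, when (U) holds and $\fg$ has a compact simple quotient but (B$_{s_r}$) fails, we have not determined the exponent. We have also not treated leading constants, systems with drift, or protocols in which the agents measure the state.

\appendices
\section{}

We prove Proposition \ref{prop:B}. Assume (U), and let $\fm$ be the ideal generated by all $[V_a,V_{a'}]$ with $a\ne a'$. In $\fg/\fm$ the subalgebras generated by the different agents commute with one another, so each is an ideal. By (U), each is the whole quotient. The quotient is then abelian, and hence zero. Thus $\fm=\fg$. This gives (B$_2$) if $r=2$ or if $\fg$ is simple. For $r\le5$ we have $s_r=2$.

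Next let $\fg=\mathfrak{so}(3)$ and $s=s_r$. The bracket is the cross product, and it suffices to find one nonzero bracket of $s$ different agents. Choose nonzero vectors $A_a\in V_a$, not all parallel. If $s-1$ of them are parallel to one vector $A$, take another, $A'$, that is not. Then $({\rm ad}\,A)^{s-1}A'\ne0$. Otherwise, build the bracket one letter at a time. By the minimality of $s$ we have $r\ge s(s-1)\ge2(s-1)$. So at each step at least $s-1$ agents are unused, and one of their vectors is not parallel to the current bracket.

Finally let $\fg$ be compact semisimple. Generation of $\fg$, (U) and (B$_{s_r}$) are rank conditions on $(A_1,\dots,A_r)$. They define a Zariski open set, so one example suffices. Two elements $A$ and $A'$ generate $\fg$ \cite{Kur}. Take $A_1=A'$ and $A_2=\dots=A_r=A$. The bracket $[A,A']$ has a nonzero component in every simple factor, which gives (U). Since ${\rm ad}\,A$ is skew-symmetric for an invariant inner product, the same is true of $({\rm ad}\,A)^{s_r-1}A'$. This gives (B$_{s_r}$).

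\section{}

We prove Lemma \ref{lem:kashin}. Let $\sigma_1,\dots,\sigma_{64m}$ be independent and uniform in $\{\pm1\}^m$. For a unit vector $y$, the second and fourth moments give $\bE|\sigma_t\cdot y|\ge1/\sqrt3$. The symmetrization and contraction inequalities \cite{LT}, each of which costs a factor 2, give
\[
\bE\sup_{\|y\|_2=1}\Big|\sum_t\big(|\sigma_t\cdot y|-\bE|\sigma_t\cdot y|\big)\Big|
\le4\,\bE\Big\|\sum_t\sigma_t\Big\|_2\le32m .
\]
Since $64/\sqrt3-32>1$, some choice of signs satisfies
\[
\sum_t|\sigma_t\cdot y|\ge m\|y\|_2\ge\sqrt m\,\|y\|_1\qquad\text{for all }y.
\]
The outer expressions are the support functions of $\{\sum_t\phi_t\sigma_t:|\phi_t|\le1\}$ and of $\sqrt m\,[-1,1]^m$. So the first set contains the second. Choose coefficients $\phi_t(h)$ at each vertex $h$ of the cube, and extend them by multilinear interpolation. Interpolation takes convex combinations and reproduces linear functions, so the extension has the required properties.

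\end{document}
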